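# Thompson Sampling on a Random Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender rarely knows how often the latent state of its user changes. The Bayesian remedy is to put a prior on the transition model and learn it online. In this work, we ask whether this lets Thompson sampling adapt to an individual user in a non-stationary latent bandit. We show that it does not. No prior over transition matrices is minimax optimal for all numbers of changes, and Dirichlet priors can have nearly linear regret when the state changes $\sqrt n$ times in $n$ rounds. We then show that one modification suffices. The agent pretends that a random, heavy-tailed amount of time passes between rounds, and samples from the exact posterior given these times. On every sequence with $m$ latent states and $L$ stationary segments, its regret is $\tilde O(\sqrt{mnL})$, and it is $\tilde O(L)$ when the rewards separate the states. The algorithm does not know $L$, runs no change-detection tests, and never restarts.

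## 1 Introduction

Some users of a recommender system keep the same intent for months, while others change it many times a day. Offline data can tell us how a user with a given intent responds to an item. It says much less about when a particular user will move on. A good recommender should match its exploration to the pace of each user.

Hong et al. (2020b) model this problem as a *non-stationary latent bandit* and propose two Thompson sampling (TS) algorithms. The first, mTS, is given the transition matrix of the latent state. The second, umTS, learns it from a prior. Their guarantees are averages over latent sequences drawn from the agent's own model, as are the sharper bounds of Min and Russo (2023). Such bounds scale with the number of changes that the prior expects. We ask whether learning the transition model makes TS adapt to the number of changes that actually occur.

We give three answers for known reward models. First, mTS does not need the latent state to be Markov. With a switching rate tuned to $L$, it is near minimax optimal on every sequence. Second, a prior cannot replace this tuning. Over a wide range of $L$, no fixed prior over latent sequences trades off stationary and changing users better than a single transition matrix does. Third, TS does adapt when its prior is drawn at random, in a way that we call a *random clock*.

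To our knowledge, this is the first posterior sampling algorithm with near-optimal worst-case regret for an unknown number of changes. The rate $\tilde O(\sqrt{mnL})$ alone is also attainable for bounded rewards by treating states as arms in the adversarial algorithm of M. Zhang (2026). That reduction discards the likelihoods, and gives no counterpart of our $\tilde O(L)$ bound. Our algorithm has both guarantees, and we prove that TS with a fixed prior cannot have both.

Section 2 defines the setting and Section 3 presents the algorithms. Section 4 states the upper and lower bounds. We review related work in Section 5 and conclude in Section 6.

## 2 Setting

There are finitely many arms, a set $\mathcal S$ of $m$ latent states, and a known horizon $n$. We assume $2\le m\le n$ and $n\ge8$, and write $H=\log n$.

The contexts $x_{1:n}$ and latent states $s_{1:n}$ are arbitrary, but fixed before the interaction. The number of stationary segments is $L=1+\sum_{t=2}^n\mathbb 1\{s_t\ne s_{t-1}\}$. Changes of context do not count towards $L$.

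In round $t$, the agent sees $x_t$, pulls arm $A_t$, and receives a reward $R_t$ with density $f_t(\cdot\mid A_t,s_t)$. Here $f_t$ is the known reward model in context $x_t$. The density $f_t(\cdot\mid a,s)$ has mean $\mu_t(a,s)\in[0,1]$ and variance at most $\sigma^2$. Let $a_t(s)$ be a fixed maximizer of $\mu_t(\cdot,s)$. The *regret* is

$$\mathcal R(n)=\mathbb E\sum_{t=1}^n\big[\mu_t(a_t(s_t),s_t)-\mu_t(A_t,s_t)\big].$$

The expectation is over the rewards and the agent's randomness only. Constants in $O(\cdot)$ depend only on $\sigma$, and a tilde hides powers of $H$.

When $mL\le n$, every algorithm has regret $\Omega(\sqrt{mnL})$ on some instance. This follows by concatenating $L$ copies of the $m$-armed construction of Auer et al. (2002).

Some instances are much easier. We call an instance *$\gamma$-separated* if $|\mu_t(a,s)-\mu_t(a,s_t)|\ge\gamma$ for all rounds $t$, all arms $a$, and all states $s$ whose arm $a_t(s)$ is suboptimal in round $t$.

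## 3 Thompson Sampling over Latent Sequences

All algorithms in this paper start from a prior over $\mathcal S^n$. In round $t$, they compute the posterior $P_t$ of the current state, sample $B_t\sim P_t$, and pull $A_t=a_t(B_t)$. They differ only in the prior.

### 3.1 Known Rate

Suppose that the state is redrawn uniformly at rate $\lambda\in[1,n]$, and that time $\delta_t\in[1/n,1]$ passes before round $t$. We call $\delta_t$ a *tick*. The posterior is then computed by the filter

$$P_t^\lambda(s)=(1-p_t)P_{t-1}^{\lambda,+}(s)+\frac{p_t}{m},\qquad P_t^{\lambda,+}(s)\propto P_t^\lambda(s)f_t(R_t\mid A_t,s),\tag{1}$$

where $p_t=1-e^{-\lambda\delta_t}$ and $P_0^{\lambda,+}$ is uniform. Note that $p_t\ge\lambda/(2n)$. With the regular clock $\delta_t=1/n$, this is mTS with a uniform switching matrix. We call it *mTS with rate $\lambda$*.

### 3.2 Uncertain Rate

A *fixed prior* is any distribution $\Pi$ with full support on $\mathcal S^n$. It may depend on $n$ and on the reward model, but not on the context sequence. Mixtures of time-homogeneous Markov chains give umTS with known rewards. The definition also allows semi-Markov, time-varying, and nonparametric priors.

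### 3.3 Random Clock

Our algorithm, random-clock Thompson sampling (rcTS), learns $\lambda$ by Bayes' rule and draws the ticks itself. Let $\Lambda$ be the set of powers of two in $[1,n]$, so that $|\Lambda|\le2H$.

> **Algorithm 1: rcTS**
>
> Set $\pi_1(\lambda)\propto n^{-\lambda}$ for $\lambda\in\Lambda$. For $t=1,\dots,n$:
>
> 1. Draw $U_t\sim\mathrm{Uniform}(0,1)$ and set $\delta_t=\min\{1,1/(nU_t)\}$.
> 2. Compute each $P_t^\lambda$ by (1) and set $P_t=\sum_\lambda\pi_t(\lambda)P_t^\lambda$.
> 3. Sample $B_t\sim P_t$, pull $A_t=a_t(B_t)$, and observe $R_t$.
> 4. Set $\pi_{t+1}(\lambda)\propto\pi_t(\lambda)\sum_sP_t^\lambda(s)f_t(R_t\mid A_t,s)$.

Given the ticks, $P_t$ is an exact posterior. Maintaining it takes $O(m\log n)$ operations per round. The ticks satisfy

$$\mathbb P(\delta_t\ge y)=\min\{1,1/(ny)\}\ \text{ for }y\in(0,1],\qquad \mathbb E\,\delta_t=(1+H)/n.\tag{2}$$

The informal reason for this tail is as follows. Suppose that the agent overlooks a gain of $\Delta$ for $k$ rounds. A tick with $\lambda\delta_t\approx m/(k\Delta^2)$ gives the true state enough mass to expose the mistake. By (2), such a tick occurs with probability about $\lambda(k\Delta)^2/(mn)$, which is proportional to the *square* of the regret at stake. The posterior stays at rate $\lambda$ only if at most about $\lambda$ mistakes are exposed. So the squared regrets of the segments sum to about $mn$, and the regrets sum to at most about $\sqrt{mnL}$.

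## 4 Analysis

In Section 4.1, we decompose the regret and outline the analysis of rcTS. In Section 4.2, we state our bounds. All proofs are in Appendix A.

### 4.1 Regret Decomposition

Let $\Delta_t(b,s)=|\mu_t(a_t(b),s)-\mu_t(a_t(b),s_t)|$ be the error of state $s$ on the arm recommended by state $b$. Define

$$d_t(s)=\Delta_t(s_t,s),\qquad \varepsilon_t(s)=\sum_bP_t(b)\Delta_t(b,s)^2,\qquad \bar\varepsilon_t=\sum_sP_t(s)\varepsilon_t(s).$$

Thus $d_t(s)$ is the error of $s$ on the optimal arm, and it is not random. The quantity $\varepsilon_t(s)$ is the mean squared error of $s$ on the pulled arm. Let $g_t$ be the regret in round $t$ averaged over $B_t\sim P_t$, so that $\mathcal R(n)=\mathbb E\sum_tg_t$.

**Proposition 1.** *For every round $t$ and state $w$,*

$$g_t\le d_t(w)+\frac{\sqrt{\varepsilon_t(w)}+\sqrt{\bar\varepsilon_t}}{\sqrt{P_t(w)}}+\sqrt{m\bar\varepsilon_t}.\tag{3}$$

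The choice $w=s_t$ suffices when the rate is tuned. When the posterior underestimates the rate, $P_t(s_t)$ is too small for this choice. However, (3) holds pointwise, so $w$ can be chosen in hindsight. Our analysis of rcTS has three steps.

**Step 1: The posterior predicts well.** We show that $\mathbb E\sum_t\bar\varepsilon_t=\tilde O(L)$, and that rates above $10L$ have negligible weight.

**Step 2: The posterior explores some sequence that fits the data.** If the posterior prefers rate $\lambda$ to $2\lambda$, then there is a *proxy sequence* $\omega$ with $\tilde O(\lambda)$ changes that fits the data and satisfies $\sum_t1/P_t^\lambda(\omega_t)=\tilde O(mn)$.

**Step 3: Every such sequence is nearly right about the optimal arm.** The random clock refutes all sequences with $\tilde O(\lambda)$ changes and a large total error $d_t(\omega_t)$. Only this step uses the heavy tail of the ticks.

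### 4.2 Regret Bounds

We start with a known rate.

**Theorem 1.** *On every instance, the regret of mTS with rate $\lambda\in[1,n]$ is*

$$\mathcal R(n)=O\Big((L\log n+\lambda)\sqrt{mn\log n/\lambda}\Big).$$

The choice $\lambda=\min\{L\log n,n\}$ gives $O(\sqrt{mnL}\log n)$ on every sequence. In comparison, Hong et al. (2020b) bound the Bayes regret under the true transition matrix by $\tilde O\big(n^{2/3}\sqrt{m\tilde L}\big)$, where $\tilde L$ bounds the expected number of segments.

Next we consider fixed priors. Let the states and arms both be $\{0,1\}$. In the *easy instance*, the state is always $0$, and arm $a$ pays $\mathbb 1\{a=s\}$ in state $s$. This instance is $1$-separated and has $L=1$.

**Theorem 2.** *For all large $n$, there is a reward model with two states, two arms, and two contexts, containing the easy instance, with the following property. Suppose that TS with a fixed prior has regret at most $r\in[1,\sqrt n]$ on the easy instance. Then for every $L\ge3$, there is an instance with at most $L$ segments on which*

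$$\mathcal R(n)=\Omega\left(\frac{\min\{L\sqrt{n/r},\ n/r\}}{\log n}\right).$$

Since mTS with rate $r$ has regret at most $r$ on the easy instance, Theorem 1 shows that this trade-off is tight up to logarithms for $r\le L\le\sqrt{n/r}$.

Dirichlet priors with fixed parameters give the constant sequence probability $n^{-O(1)}$, and hence have $r=O(\log n)$. Their regret is therefore $\tilde\Omega(n)$ at $L=\sqrt n$, where the minimax rate is $n^{3/4}$. For priors over transition matrices, we can remove the condition on the easy instance.

**Corollary 1.** *For all large $n$ and every fixed prior that is a mixture of two-state time-homogeneous Markov chains, there is an instance on which the regret of TS is $\Omega(n^{1/10}\sqrt{nL}/\log n)$.*

Our main result is that the random clock avoids these lower bounds.

**Theorem 3.** *On every instance, the regret of rcTS is*

$$\mathcal R(n)=O\big(\sqrt{mnL}\,\log^4n\big).$$

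*On every $\gamma$-separated instance, it is also $O(L\log^3n/\gamma^2)$.*

By Theorem 2, no fixed prior satisfies both bounds. In particular, if the agent integrates the ticks out instead of conditioning on them, it has a fixed prior with $r=O(\log n)$, and so it fails. The same is true if a typical realization of the ticks is shown to the environment in advance.

## 5 Related Work

**Non-stationary Bandits.** Exp3.S is near optimal when $L$ is known (Auer et al., 2002). Auer et al. (2019), Chen et al. (2019), and Wei and Luo (2021) remove this knowledge using tests, restarts, and random exploration phases at many scales. Our clock is inspired by these phases. Their contextual bounds count changes of the context distribution, while ours do not. M. Zhang (2026) adapts to an unknown number of switches against an oblivious adversary. Marinov and Zimmert (2021) show that no algorithm can do so against an adaptive adversary. Their trade-off has a similar form to Theorem 2. Our hard instances, in contrast, are ordinary piecewise-stationary bandits, so the obstacle is specific to TS.

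**Thompson Sampling.** Mellor and Shapiro (2013) combine TS with change-point inference and a learned switching rate, without a regret bound. Min and Russo (2023) bound the Bayes regret by an entropy rate. Liu et al. (2022) show that TS can explore too much in quickly changing environments, whereas Theorem 2 concerns too little exploration. We use the observation of Liu and Li (2016) that the reciprocal posterior of the true model is a martingale. Relating regret to squared prediction error follows Russo and Van Roy (2016) and T. Zhang (2022). The latter obtains worst-case bounds by adding an optimism term to the likelihood. The filter (1) is the fixed-share update of Herbster and Warmuth (1998), and Monteleoni and Jaakkola (2003) learn its rate under full information.

**Latent Bandits.** Maillard and Mannor (2014) and Hong et al. (2020a) study a latent state that does not change. Hong et al. (2020b) introduce the Markov model, together with mTS and umTS. Their bound for umTS is averaged over the prior, so it does not conflict with Theorem 2.

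## 6 Conclusions

We study whether TS can learn how often a latent state changes. A prior over transition matrices is not enough for this, but the same inference on a random clock is near optimal on every latent sequence. Our upper bounds assume a known reward model and an oblivious environment, and we have not optimized their logarithmic factors. Extending the random clock to uncertain reward models is a natural next step.

## A Proofs

We use Ville's inequality: a nonnegative supermartingale ever exceeds $c$ times its initial value with probability at most $1/c$.

Let $\mathcal F_t$ contain everything up to the end of round $t$. Let $\mathbb E_t$ denote expectation given $\mathcal F_{t-1}$ and $\delta_t$. Define the likelihood ratio $\ell_t(s)=f_t(R_t\mid A_t,s)/f_t(R_t\mid A_t,s_t)$. With $\kappa=8\sigma^2+2$,

$$\mathbb E_t\,\ell_t(s)\le1,\qquad \mathbb E_t\sqrt{\ell_t(s)}\le1-\varepsilon_t(s)/\kappa.\tag{4}$$

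The first inequality is immediate. For the second, take reward densities $f,f'$ with means $\mu,\mu'$, and let $c=(\mu+\mu')/2$. By Cauchy–Schwarz,

$$(\mu-\mu')^2=\Big(\int(r-c)(f-f')\Big)^2\le\int\big(\sqrt f-\sqrt{f'}\big)^2\cdot2\int(r-c)^2(f+f')\le\kappa\Big(1-\int\sqrt{ff'}\Big).$$

Averaging over $A_t$ gives (4).

### A.1 Proof of Proposition 1

Fix states $w$ and $b$. Since $a_t(w)$ is optimal for $w$ and $a_t(b)$ is optimal for $b$,

$$\begin{aligned}\mu_t(a_t(s_t),s_t)&\le\mu_t(a_t(w),w)+d_t(w),\\ \mu_t(a_t(w),w)&\le\mu_t(a_t(w),b)+\Delta_t(w,w)+\Delta_t(w,b),\\ \mu_t(a_t(w),b)&\le\mu_t(a_t(b),s_t)+\Delta_t(b,b).\end{aligned}$$

Add these and average over $b\sim P_t$. The claim follows from Cauchy–Schwarz and the three inequalities

$$P_t(w)\Delta_t(w,w)^2\le\varepsilon_t(w),\qquad P_t(w)\sum_bP_t(b)\Delta_t(w,b)^2\le\bar\varepsilon_t,\qquad\sum_bP_t(b)^2\Delta_t(b,b)^2\le\bar\varepsilon_t.\qquad\square$$

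### A.2 Proof of Theorem 1

Let $D=\sum_{t=1}^n\delta_t$. The next lemma applies to the filter of mTS and to each filter of rcTS.

**Lemma 1.** *The filter (1) satisfies*

$$\text{(a)}\ \ \mathbb E\sum_t\frac1{P_t^\lambda(s_t)}\le mn\Big(1+\frac{3LH}\lambda\Big),\qquad\text{(b)}\ \ \mathbb E\sum_t\sum_sP_t^\lambda(s)\varepsilon_t(s)=O\big(H(LH+\lambda\,\mathbb ED)\big).$$

*Proof.* Condition on all ticks, which preserves (4). Fix a segment with true state $s_*$.

(a) By (4), $\mathbb E_t[1/P_t^{\lambda,+}(s_*)]\le1/P_t^\lambda(s_*)$. Let $q_t=1/\mathbb E[1/P_t^\lambda(s_*)]$. The map $u\mapsto u/(1-p_t+p_tu/m)$ is increasing and concave. So within the segment, Jensen's inequality gives

$$q_t\ge(1-p_t)q_{t-1}+p_t/m.$$

In the first round of the segment, $q_t\ge p_t/m$. Let $p=\lambda/(2n)$. By induction, in the $i$-th round of the segment,

$$\frac1{q_t}\le\frac m{1-(1-p)^i}\le m\Big(1+\frac1{pi}\Big).$$

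Sum over rounds and segments, using $\sum_{i\le n}1/i\le3H/2$.

(b) Let $\beta=1/H$ and $\alpha=1-\beta$. For a distribution $P$ on $\mathcal S$, define

$$G(P)=\sum_sP(s)^\alpha,\qquad\Phi(P)=\log G(P)-\alpha\log P(s_*).$$

Then $1\le G\le m^\beta\le e$ and $\Phi\ge0$. In the first round of the segment, $\Phi(P_t^\lambda)\le1+\log(2nm)\le3H$.

The Bayes update changes $\Phi$ by $\log\sum_sP(s)^\alpha\ell_t(s)^\alpha/G(P)$, where $P=P_t^\lambda$. The AM–GM inequality gives $\ell^\alpha\le(1-2\beta)\ell+2\beta\sqrt\ell$. By Jensen's inequality, (4), and $P(s)^\alpha/G(P)\ge P(s)/e$, the expected change is at most

$$-\frac{2\beta}{e\kappa}\sum_sP_t^\lambda(s)\varepsilon_t(s).$$

Now consider the transition step, with $z=\lambda\delta_t\ge1/n$. It increases $G$ by at most $m(z/m)^\alpha=z(m/z)^\beta\le e^2z$. It increases $-\log P(s_*)$ by at most $z$. So it increases $\Phi$ by at most $9z$. Telescoping within each segment and summing proves (b). $\square$

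For mTS, we have $P_t=P_t^\lambda$ and $D=1$. Apply (3) with $w=s_t$, for which $d_t(w)=\varepsilon_t(w)=0$. By Cauchy–Schwarz and Lemma 1,

$$\mathcal R(n)=O\Big(\sqrt{H(LH+\lambda)\cdot mn(1+LH/\lambda)}\Big),$$

which is the claimed bound. $\square$

### A.3 Proof of Theorem 2

Let $k=\lceil2H+55\rceil$ and $\eta=1-2^{-1/k}\ge1/(2k)$. The two contexts are:

- *Revealing.* Arm $a$ pays $\mathbb 1\{a=s\}$ in state $s$.
- *Hidden.* Arm $0$ pays $\mathrm{Ber}(1-\eta/2)$ in both states. Arm $1$ pays $\mathrm{Ber}(1-\eta)$ in state $0$ and pays $1$ in state $1$.

In both contexts, state $s$ recommends arm $s$.

The regret on the easy instance is $\sum_t\Pi(\omega_t=1\mid\omega_{1:t-1}=0)\le r$. Let $M=\lfloor\sqrt{n/(3r)}\rfloor$. The horizon contains $\lceil2r\rceil$ disjoint windows of length $M^2$, and one of them contributes at most $1/2$ to this sum. Let $\Pi'$ be $\Pi$ conditioned on state $0$ in all rounds before that window. Under $\Pi'$, the state is $0$ throughout the window with probability at least $1/2$.

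Split the window into $M$ blocks of length $M$. Let $\mathcal B_j(\omega)$ be the set of blocks among the first $j$ in which $\omega$ visits state $1$. For a set of blocks $W$, define

$$q_j(W)=\sum_\omega\Pi'(\omega)\,2^{|\mathcal B_j(\omega)|}\,\mathbb 1\{j\in\mathcal B_j(\omega)\subseteq W\}.$$

Put each block in $W$ independently with probability $1/4$. The $i$-th block in which $\omega$ visits state $1$ contributes $2^{-i}\Pi'(\omega)$ to $\mathbb E\sum_jq_j(W)$, so this expectation is at most $1$. Hence the expected number of $j\in W$ with $q_j(W)\le16/M$ is at least $M/4-M/16$. Removing blocks from $W$ does not increase any $q_j$. Therefore there is a set $W$ with

$$|W|=\min\{\lfloor(L-1)/2\rfloor,\lceil3M/16\rceil\},\qquad q_j(W)\le16/M\ \text{ for all }j\in W.$$

Our instance has the hidden context and state $1$ on the blocks in $W$. It has the revealing context and state $0$ elsewhere. It has at most $L$ segments.

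Call a pull of arm $1$ in the hidden context a *probe*. In block $j\in W$, the posterior is $\Pi'$ reweighted by

$$\mathbb 1\{\mathcal B_j(\omega)\subseteq W\}\,(1-\eta)^{-N(\omega)},$$

where $N(\omega)$ counts past probes in rounds where $\omega$ is in state $1$. The normalizer is at least $1/2$. While no block has had more than $k$ probes, we have $(1-\eta)^{-N(\omega)}\le2^{|\mathcal B_j(\omega)|}$, and so $P_t(1)\le2q_j(W)\le32/M$.

The probability that block $j$ is the first to have more than $k$ probes is thus at most

$$\mathbb P(\mathrm{Bin}(M,32/M)>k)\le e^{32(e-1)-k}\le n^{-2}.$$

It follows that $\mathcal R(n)\ge(1-1/n)\,|W|\,(M-k)\,\eta/2$. Since $r\le\sqrt n$, we have $M\ge2k$ for large $n$, and the theorem follows. $\square$

### A.4 Proof of Corollary 1

Let $C=n^{1/5}$. Suppose first that some constant sequence has prior probability at least $e^{-C}$, and label its state $0$. Then the regret on the easy instance is at most $C$. Theorem 2 with $L=\lceil n^{2/5}\rceil$ gives regret $\Omega(n^{4/5}/\log n)$, while $\sqrt{nL}=O(n^{7/10})$.

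Now suppose that both constant sequences have probability below $e^{-C}$. Let $g=\max\{\phi_{01},\phi_{10}\}$, where $\phi$ is the random transition matrix. Then $\mathbb E(1-g)^n\le2e^{-C}$. So the event $g\le C/(4n)$ has prior probability at most $2e^{-C/2}$.

Let the true state be $0$ in the first half of the horizon and $1$ in the second. Let $\mathcal N$ be the set of sequences that differ from $s_{1:n}$ in at most $n/20$ rounds. Fix a chain with $g>C/(4n)$ and suppose $g=\phi_{01}$. The other case is symmetric, using the second half.

On $\mathcal N$, at least $0.4n$ transitions in the first half start from state $0$, and at most $0.05n$ start from state $1$. Generate the chain from one i.i.d. sequence of coins for each state. The number of moves $0\to1$ in that half is then at least a binomial variable with mean at least $0.4gn$. The number of moves $1\to0$ is at most a binomial variable with mean at most $0.05gn$. These two counts differ by at most one, so Chernoff's bound gives $\mathcal N$ probability $e^{-\Omega(gn)}$. Altogether, $\Pi(\mathcal N)\le e^{-\Omega(C)}$.

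Let $\nu=\sqrt{C/n}$. In state $s$, let arm $s$ pay $\mathrm{Ber}(1/2+\nu)$ and the other arm pay $\mathrm{Ber}(1/2-\nu)$. Set $Y_t=R_t$ if $A_t=s_t$, and $Y_t=1-R_t$ otherwise. Under a sequence $\omega$, the $Y_t$ are independent, with mean $1/2+\nu$ if $\omega_t=s_t$ and $1/2-\nu$ otherwise.

Consider the event $\sum_tY_t\ge n/2+0.95n\nu$. By Hoeffding's inequality, it has probability at least $1-e^{-C/200}$ under $s_{1:n}$, and at most $e^{-C/200}$ under any $\omega\notin\mathcal N$. So the KL divergence between the true law of $Y_{1:n}$ and its prior predictive law is $\Omega(C)$.

Let $u_t=1-P_t(s_t)$, so that $\mathcal R(n)=2\nu\sum_t\mathbb Eu_t$. By the chain rule, the same divergence equals

$$\sum_t\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\nu)\,\|\,\mathrm{Ber}(\tfrac12+\nu-2\nu u_t)\big)\le22\nu^2\sum_t\mathbb Eu_t=11\nu\,\mathcal R(n).$$

Hence $\mathcal R(n)=\Omega(C/\nu)=\Omega(n^{3/5})$, with $L=2$. $\square$

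### A.5 Proof of Theorem 3

Let $T_\lambda$ be the set of rounds in which $\lambda$ maximizes $\pi_t$, with ties broken in a fixed way. Whether $t\in T_\lambda$ is determined by $\mathcal F_{t-1}$. For $t\in T_\lambda$,

$$\pi_t(\lambda)\ge1/(2H)\qquad\text{and hence}\qquad P_t\ge P_t^\lambda/(2H).\tag{5}$$

Let $Z_t^\lambda=\prod_{u<t}\sum_sP_u^\lambda(s)\ell_u(s)$. Given the ticks, this is the mean of $\prod_{u<t}\ell_u(\omega_u)$ when $\omega$ is drawn from the rate-$\lambda$ prior. We have $\pi_t(\lambda)\propto n^{-\lambda}Z_t^\lambda$.

We say that state $s$ is *refuted* on an interval $I$ if $\sum_{t\in I}\varepsilon_t(s)>9\kappa H$.

**Lemma 2 (Step 1).** *With probability at least $1-3/n$:*

1. *$D\le4H$.*
2. *$\sum_{\lambda>10L}\pi_t(\lambda)\le1/n$ for all $t$.*
3. *For all $s$ and $I$, if $\prod_{t\in I}\ell_t(s)\ge n^{-9}$, then $s$ is not refuted on $I$.*

*Moreover, $\mathbb E\sum_t\bar\varepsilon_t=O(LH^3)$.*

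*Proof.* By (2), $\mathbb Ee^D\le e^{(e-1)(1+H)}$. So claim 1 fails with probability at most $1/n$.

The process $\sum_{\lambda>10L}n^{-\lambda}Z_t^\lambda$ is a nonnegative supermartingale that starts at no more than $n^{-10L}$. It never exceeds $n^{1-10L}$, except with probability $1/n$. When $D\le4H$, the true sequence alone contributes at least $(2nm)^{-L}e^{-D}\ge n^{-3L-4}$ to $Z_t^1$. The posterior weight in claim 2 is then at most $n^{6-7L}\le1/n$.

By (4), the product $\prod_{t\in I}\sqrt{\ell_t(s)}\,e^{\varepsilon_t(s)/\kappa}$ has mean at most $1$. There are at most $n^3$ pairs $(s,I)$. So with probability at least $1-1/n$, all these products are at most $n^4$. This gives claim 3.

Finally, $\bar\varepsilon_t\le\sum_{\lambda\le10L}\sum_sP_t^\lambda(s)\varepsilon_t(s)+\sum_{\lambda>10L}\pi_t(\lambda)$. Apply Lemma 1(b) to each of the at most $2H$ rates in the first sum, and claim 2 to the second. $\square$

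If the instance is $\gamma$-separated, then $\varepsilon_t(s)\ge\gamma^2$ whenever $a_t(s)$ is suboptimal. So $g_t\le\bar\varepsilon_t/\gamma^2$, and the second bound of Theorem 3 follows.

For the first bound we need two more lemmas. The next one holds for every realization of the data.

**Lemma 3 (Step 2).** *Suppose $D\le4H$, $\lambda\le n/2$, and $\tau\in T_\lambda$. Then there is a sequence $\omega\in\mathcal S^\tau$ such that:*

1. *$\omega$ has at most $30\lambda H$ changes.*
2. *$\sum_{t\le\tau}1/P_t^\lambda(\omega_t)\le60mnH$.*
3. *$\prod_{t\in I}\ell_t(\omega_t)\ge n^{-9}$ for every interval $I\subseteq[1,\tau-1]$ on which both $\omega$ and the true state are constant.*

*Proof.* In the rate-$\lambda$ prior, the state is redrawn before round $t$ with probability $p_t$. Let $Q$ be the posterior of $\omega_{1:\tau}$ and of the redraw indicators under this prior, given the rewards before round $\tau$. Let $N$ be the number of redraws. We show that a sample from $Q$ has all three properties with positive probability.

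Let $z_t=\lambda\delta_t$. Doubling the rate multiplies the probability of no redraw in round $t$ by $e^{-z_t}$. It multiplies the probability of a redraw by $1+e^{-z_t}\ge2e^{-z_t}$. Since $2\lambda\in\Lambda$ and $\pi_\tau(\lambda)\ge\pi_\tau(2\lambda)$,

$$n^\lambda\ge Z_\tau^{2\lambda}/Z_\tau^\lambda\ge e^{-\lambda D}\,\mathbb E_Q2^N\ge e^{-\lambda D}\,2^{\mathbb E_QN}.$$

Thus $\mathbb E_QN\le7.5\lambda H$, and property 1 fails with probability at most $1/4$.

Given $\omega_t=s$, the $Q$-probability of a redraw in round $t$ is $p_t/(mP_t^\lambda(s))$. This is because the likelihood from round $t$ onwards depends on the past only through $\omega_t$. Hence

$$\mathbb E_Q\sum_{t\le\tau}\frac{p_t}{mP_t^\lambda(\omega_t)}=\mathbb E_QN.$$

Since $p_t\ge\lambda/(2n)$, the sum in property 2 has mean at most $15mnH$. So property 2 fails with probability at most $1/4$.

Fix a state $s$ and an interval $I\subseteq[1,\tau-1]$ with constant true state. On sequences equal to $s$ throughout $I$, replacing $s$ by the true state on $I$ is an injective map. It alters at most two transition probabilities, each of which lies in $[1/(2nm),1]$. Therefore

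$$Q(\omega\equiv s\text{ on }I)\le(2nm)^2\prod_{t\in I}\ell_t(s).$$

By a union bound, property 3 fails with probability at most $n^3(2nm)^2n^{-9}\le4/n^2<1/2$. $\square$

Given a rate $\lambda$ and a sequence $\omega$ of length at most $n$, we cut the rounds of $\omega$ into intervals called *pieces*. We cut at the changes of $\omega$, at the changes of the true state, and after each multiple of $\lceil n/(6\lambda H)\rceil$. For a piece $I$, let

$$d(I)=\sum_{t\in I\cap T_\lambda}d_t(\omega_t).$$

Also let $\Gamma=400\kappa mH^2$ and $\rho_\lambda^2=2n\Gamma H/\lambda$.

**Lemma 4 (Step 3).** *With probability at least $1-1/n$, the following holds for all $\lambda\in\Lambda$ and all sequences $\omega$ with at most $30\lambda H$ changes. If the state of $\omega$ is refuted on none of its pieces, then*

$$\sum_I\min\{1,d(I)^2/\rho_\lambda^2\}\le250\lambda H^2.$$

*Proof.* Fix $\lambda$ and $\omega$, so that the pieces are not random. Fix a piece $I$, on which $\omega$ equals $s$ and the true state is $s_*$. For $u\in I$, let $V_u=\sum_{t\in I,\,t\ge u}d_t(s)^2$, which is also not random.

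Call $u\in I$ a *trigger* if $u\in T_\lambda$, $V_u\ge\Gamma$, and $\lambda\delta_u\ge\Gamma/V_u$. By (2), the probability of this given $\mathcal F_{u-1}$ is

$$h_u=\mathbb 1\{u\in T_\lambda,\ V_u\ge\Gamma\}\min\{1,\lambda V_u/(n\Gamma)\}.$$

*A trigger leads to refutation with probability at least $1/2$.* Condition on $\mathcal F_{u-1}$ and $\delta_u$, where $u$ is the first trigger. Let $y_t=\pi_t(\lambda)P_t^\lambda(s_*)$, so that $P_t(s_*)\ge y_t$. Since $p_u\ge\Gamma/(2V_u)$, (5) gives $y_u\ge\Gamma/(4mHV_u)$. By (1) and the update of $\pi_t$,

$$\frac1{y_{t+1}}\le\frac{e^{\lambda\delta_{t+1}}}{y_t}\sum_bP_t(b)\ell_t(b)\qquad\text{for }t\in I.$$

So $\exp(-\lambda\sum_{u<v\le t}\delta_v)/y_t$ is a supermartingale over the rounds $t\ge u$ of $I$. It never exceeds $4/y_u$, except with probability $1/4$.

By (2) and the length of $I$, the sum $\lambda\sum_{v\in I,\,v>u}\delta_v$ has mean at most $1/4$. So it is at most $1$, except with probability $1/4$. On both events, $P_t(s_*)\ge y_u/(4e)$ for all $t\ge u$ in $I$. Then

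$$\sum_{t\in I}\varepsilon_t(s)\ge\sum_{t\in I,\,t\ge u}P_t(s_*)d_t(s)^2\ge\frac\Gamma{16emH}>9\kappa H,$$

and $s$ is refuted on $I$.

*An exponential moment.* Let $\Theta_I=\min\{1,\sum_{u\in I}h_u\}$. Condition on the history before $I$, and let $q$ be the probability that $I$ contains a trigger. Since $(1-h)e^h\le1$, we have $\mathbb E[\mathbb 1\{\text{no trigger}\}e^{\Theta_I}]\le1$. By Hölder's inequality and the previous step,

$$\mathbb E\big[\mathbb 1\{s\text{ is not refuted on }I\}\,e^{\Theta_I/4}\big]\le(1-q)^{3/4}+e^{1/4}q/2\le1.$$

We multiply these bounds over successive pieces. For any $z>0$, the probability that no piece is refuted and $\sum_I\Theta_I\ge4z$ is then at most $e^{-z}$.

For each $\lambda$, there are at most $n^{2+60\lambda H}$ sequences $\omega$, counting all lengths. Take $z=(4+60\lambda H)H$. A union bound over $\omega$ and $\lambda$ gives total failure probability at most $|\Lambda|/n^2\le1/n$.

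*A lower bound on $\Theta_I$.* List $I\cap T_\lambda$ as $t_1<t_2<\cdots$. By Cauchy–Schwarz,

$$\sum_{u\in I\cap T_\lambda}V_u\ge\sum_ii\,d_{t_i}(s)^2\ge\frac{d(I)^2}{2H}.$$

Rounds with $V_u<\Gamma$ contribute at most $\Gamma|I|$ to the left side. Hence

$$\Theta_I\ge\min\{1,d(I)^2/\rho_\lambda^2\}-\lambda|I|/n.$$

Outside the failure event, the sum in the lemma is therefore at most $4z+\lambda\le250\lambda H^2$. $\square$

We now prove the first bound of Theorem 3. We may assume $20L\le n$, since otherwise it follows from $\mathcal R(n)\le n$. The events of Lemmas 2 and 4 fail with probability at most $4/n$, which adds at most $4$ to the regret. Assume that both hold. Then $T_\lambda$ is empty for $\lambda>10L$.

For each nonempty $T_\lambda$, apply Lemma 3 with $\tau=\max T_\lambda$, and restrict the resulting sequence $\omega^\lambda$ to the rounds before $\tau$. It has $O(LH)$ pieces. By property 3 of Lemma 3 and claim 3 of Lemma 2, it is refuted on none of them. We bound $g_\tau$ by $1$. In the other rounds of $T_\lambda$, we use (3) with $w=\omega_t^\lambda$.

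By (5) and Lemma 3, the sum of $1/P_t(\omega_t^\lambda)$ over these rounds is at most $120mnH^2$. Since no piece is refuted, the sum of $\varepsilon_t(\omega_t^\lambda)$ is $O(LH^2)$. Sum over $\lambda$ and apply Cauchy–Schwarz. The last two terms of (3) then total

$$O\Big(\sqrt{mnH^3\big(LH^3+\textstyle\sum_t\bar\varepsilon_t\big)}\Big).$$

By Lemma 2 and Jensen's inequality, this has expectation $O(\sqrt{mnL}\,H^3)$.

For a given $\lambda$, the first term of (3) totals $\sum_Id(I)$. By Lemma 4 and Cauchy–Schwarz, the pieces with $d(I)\le\rho_\lambda$ contribute

$$O\Big(\sqrt{LH\cdot\lambda H^2\rho_\lambda^2}\Big)=O\big(\sqrt{mnL}\,H^3\big).$$

By Lemma 4, at most $250\lambda H^2$ pieces have $d(I)>\rho_\lambda$. Since no piece is refuted, each satisfies

$$d(I)^2\le\sum_{t\in I}P_t(s_t)d_t(\omega_t^\lambda)^2\sum_{t\in I\cap T_\lambda}\frac1{P_t(s_t)}\le18\kappa H^2\sum_{t\in I}\frac1{P_t^\lambda(s_t)}.$$

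By Cauchy–Schwarz, these pieces contribute $O\big(H^2\sqrt{\lambda\sum_{t\le n}1/P_t^\lambda(s_t)}\big)$. By Lemma 1(a) and $\lambda\le10L$, this has expectation $O(\sqrt{mnL}\,H^{5/2})$.

Summing over the at most $2H$ rates gives $\mathcal R(n)=O(\sqrt{mnL}\,H^4)$. $\square$
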